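# Self-Supervised Distribution Matching Learns Universal Representations: An Oracle Inequality and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution Matching (DM) trains an encoder to align augmented views while its output follows a prescribed reference law. Existing guarantees assume that the classes, or the latent factors, correspond to that reference. We prove a guarantee with no assumption on the data, the labels or the augmentation. For the uniform reference on an $m$-dimensional hypercube, every minimiser preserves the Bayes accuracy of a view on all classification tasks simultaneously, up to $2\sqrt{2I/m}$. Here $I$ is the mutual information between an observation and its view. No $m$-bit representation attains a better rate. The bound follows from an oracle inequality that compares DM with every other representation on each data distribution. Analogous bounds hold for spherical, Gaussian and spread mixture references, and under covariate shift. By contrast, objectives that control only the mean and covariance can require dimension exponential in $I$, and a balanced cluster reference without spread can discard an invariant label however many components it has.

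## 1 INTRODUCTION

In self-supervised transfer learning, an encoder is fitted before the target task is known. Its value depends on how much it retains for tasks that played no part in training. Most methods align the representations of two augmented views of an observation, and add a second term to exclude the constant solution.

Jiao et al. (2025) distinguish two ways of choosing that term. A *defensive* method rules out degenerate representations, typically through their covariance. *Distribution Matching* prescribes their entire law. This distinction raises a statistical question: what is gained by prescribing the law, and which law should be prescribed?

The obstacle is that a marginal law says nothing directly about labels. Every class could have the same distribution over the reference components while the overall match is exact. Jiao et al. exclude this by a representational identifiability assumption, which requires an optimal coupling to send each class mostly to its own component. Their main theorems also take the number $K'$ of components equal to the number $K$ of classes, although their experiments favour $K'\gg K$.

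We show that a suitable reference makes such assumptions unnecessary. Under a symmetric reference, any coordinate can be overwritten with information that the encoder has missed, without changing the output law. At a minimiser, the missing information must therefore be less stable under augmentation than the weakest coordinate. If the reference is also hard to compress, some coordinate is very weak, because $m$ nearly independent coordinates must share $I$ nats. A covariance constraint lacks this second property, since $e^I$ uncorrelated coordinates can all describe the same $I$ nats.

### 1.1 Contributions

(a) **An oracle inequality without identifiability.** For every data distribution and augmentation, a near-minimiser of the DM objective competes with every representation that carries much less than $m$ nats (Theorem 1). The guarantee is uniform over labels and over the number of classes. It covers the Mallows objective and the mixture reference of Jiao et al., for any $K'\le m$.

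(b) **Minimax optimality and two separations.** The rate $\sqrt{I/m}$ is optimal among all $m$-bit representations (Theorem 2). Covariance-based objectives cannot improve on $\sqrt{I/\log m}$, and balanced clusters without spread can give a constant error for every $K'$ (Theorem 3).

(c) **Soft matching and finite samples.** For the second-order Mallows distance, the guarantee holds at every matching weight, with the augmentation iterated a geometric number of times (Theorem 4). We also bound the risk of an empirical minimiser followed by a fitted probe (Theorem 5).

### 1.2 Related work

Spherical and Gaussian targets were advocated by Wang and Isola (2020) and Balestriero and LeCun (2025), and Jiao et al. (2026) give a flow-based algorithm for DM. Klindt et al. (2026) and Nicollier et al. (2026) prove identifiability when the reference equals the latent law of a specified model. Xu (2026) shows that Gaussian matching can force nuisance variation into the optimum. This is compatible with our bounds, which concern only what is lost. Assran et al. (2023) observe that balanced cluster priors harm learning on imbalanced data.

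Covariance-based methods are understood through the spectrum of the two-view operator (HaoChen et al., 2021; Luthra et al., 2026). Redundancy among spectral coordinates is a known phenomenon (Blau and Michaeli, 2017).

The closest guarantees concern contrastive learning. Tosh et al. (2021) obtain linear probes without a latent model. Their dimension scales with second moments of a density ratio, which can be exponential in the mutual information. Oko et al. (2025) and Lin and Mei (2025) bound the loss of sufficiency by the contrastive risk in excess of the best unrestricted score. At a fixed output dimension, this includes a model-dependent approximation error. Our bound applies to the best encoder of the given dimension, however large its loss. Dubois et al. (2021) determine the bit rate needed for exactly invariant tasks.

Several ingredients have precedents. The hypercube objective is essentially the unrelaxed spectral hashing problem of Weiss et al. (2008). Parulekar et al. (2023) use a coordinate swap on the hypercube to analyse InfoNCE in a clustered model. The entropy inequality in Lemma 3 is standard (Impagliazzo et al., 2014; Russo and Zou, 2016). The existence of some short, nearly sufficient code is in the spirit of weak regularity (Frieze and Kannan, 1999; Tao, 2006). Our contribution is that every near-minimiser of the DM objective is such a code, at the optimal rate.

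## 2 METHODOLOGY

### 2.1 Statistical setting and self-supervision

Let $X\sim\mathbb P_S$, and let the view $V$ be drawn from $X$ by an arbitrary Markov kernel. All spaces are standard Borel and logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and $\|h\|=(\mathbb E|h|^2)^{1/2}$.

A random element is *generated from* $V$ if it is a measurable function of $V$ and fresh independent randomness. We call any such element a *representation*. An *encoder* $f$ is a square-integrable representation in $\mathbb R^m$, and $\mathbb P_f$ is its law. Randomisation is a convenience; Lemma 4 gives conditions under which deterministic encoders attain the same infimum.

Put $Sh=\mathbb E(h\mid X)$. If two views $V,V'$ are drawn and encoded independently given $X$, then

$$
\mathcal L_{\rm align}(f)=\mathbb E|f(V)-f(V')|^2=2\|f\|^2-2\|Sf\|^2. \tag{1}
$$

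A *target task* is a law $\mathbb P_T$ of $(X,Y)$, with $Y$ in any finite set, whose $X$-marginal has a density $w\in L^2(\mathbb P_S)$. Put $\Lambda=\|w\|$. Views are drawn by the same kernel, independently of $Y$ given $X$. The task is *within-domain* if $w=1$. We write $\mathrm{Err}^\star(Z)$ for the Bayes error of predicting $Y$ from $Z$ under $\mathbb P_T$. Our benchmark is $\mathrm{Err}^\star(V)$, which no representation can improve.

### 2.2 Distribution Matching and reference design

Let $\mathcal R\sim\mathbb P_{\mathcal R}$ lie on the sphere of radius $R$ in $\mathbb R^m$, and let $\mathcal W$ be the first-order Mallows–Wasserstein distance. For encoders with values on this sphere, the objective of Jiao et al. (2025) and its excess are

$$
\mathcal L(f)=\mathcal L_{\rm align}(f)+\lambda\mathcal W(\mathbb P_f,\mathbb P_{\mathcal R}),
\qquad \Delta(f)=\mathcal L(f)-\inf\mathcal L. \tag{2}
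$$

The infimum is over all sphere-valued encoders. We call $f$ *matched* if $\mathbb P_f=\mathbb P_{\mathcal R}$.

Their reference is the mixture

$$
\mathcal R=R\,\frac{c_{\mathcal C}+\epsilon u}{|c_{\mathcal C}+\epsilon u|}. \tag{3}
$$

Here $c_1,\dots,c_{K'}$ are orthogonal signed basis vectors, $u$ is uniform on the unit sphere, and $\mathcal C$ is an independent index with arbitrary weights. The following design condition also makes sense off the sphere.

**Definition 1 (Diffuse reference).** A reference is *diffuse* with parameters $(J,s,\kappa)$, where $\emptyset\ne J\subseteq\{1,\dots,m\}$ and $s,\kappa>0$, if:

(a) its law is unchanged by reversing the sign of any one coordinate in $J$;

(b) $\mathbb E\exp\langle\theta,\mathcal R_J\rangle\le\exp(\kappa^2s^2|\theta|^2/2)$ for all $\theta$;

(c) $\big\|\{1-|\mathcal R_J|_1/(s|J|)\}_+\big\|\le\kappa/\sqrt{|J|}$.

Condition (c) says that the coordinates in $J$ are not sparse. None of the conditions involves the data.

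**Proposition 1.** *The following references are diffuse.*

| Reference | $J$ | $s$ | $\kappa$ |
|---|---|---|---|
| Hypercube: uniform on $\{\pm R/\sqrt m\}^m$ | all coordinates | $R/\sqrt m$ | $1$ |
| Uniform on the sphere | all coordinates | $R/(4\sqrt m)$ | $4$ |
| Standard Gaussian | all coordinates | $1/2$ | $3$ |
| Mixture (3), $K'<m$, $0<\epsilon\le1/2$ | the $m-K'$ coordinates without a centre | $\epsilon R/(6\sqrt m)$ | $12$ |

### 2.3 Estimation and downstream inference

Given pairs of views $(V_i,V_i')$ of $n_S$ independent source observations, let $\hat f$ minimise

$$
\widehat{\mathcal L}(f)=\frac1{n_S}\sum_{i=1}^{n_S}|f(V_i)-f(V_i')|^2+\lambda\mathcal W(\widehat{\mathbb P}_f,\mathbb P_{\mathcal R})
$$

over a class $\widehat{\mathcal F}$ of deterministic sphere-valued encoders. Here $\widehat{\mathbb P}_f$ is the empirical law of the $f(V_i)$.

Partition the set of possible outputs into $M$ cells of diameter at most $r$. Take one view of each of $n_T$ independent labelled target observations. The probe $\widehat G$ predicts a most frequent training label in the cell containing $\hat f(V)$. For hypercube-valued encoders, one may take $M=2^m$ and $r=0$.

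## 3 THEORETICAL GUARANTEES

Appendix A proves the population results and Appendix B the lower bounds. Appendices C and D treat soft matching and finite samples.

### 3.1 Deficiency and target risk

One quantity will control every task. In the spirit of Le Cam (1964), define the *deficiency* of a representation by

$$
\mathrm{Def}(Z)=\sup_{\|y(X)\|\le1}\ \mathbb E\big|\mathbb E\{y(X)\mid V\}-\mathbb E\{y(X)\mid Z\}\big|, \tag{4}
$$

where $y$ is real-valued and expectations are under the source law. It lies in $[0,1]$, and $\mathrm{Def}(V)=0$.

**Proposition 2.** *For every representation $Z$ and every target task, whatever the number of classes,*
$$\mathrm{Err}^\star(Z)\le\mathrm{Err}^\star(V)+\Lambda\,\mathrm{Def}(Z).$$

### 3.2 Population guarantee

Let $\psi(t)=t\{1+\sqrt{\log(1/t)}\}$, with $\psi(0)=0$. Define

$$
\Omega(n)=\inf_{Z'}\Big[\psi\{\mathrm{Def}(Z')\}+\sqrt{\{I(X;Z')+1\}/n}\Big],
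$$

where the infimum is over all representations. It measures the best available compromise between deficiency and information. Taking $Z'=V$ gives $\Omega(n)\le\sqrt{\{I(X;V)+1\}/n}$.

**Theorem 1 (Oracle inequality).** *Let the law of $(X,V)$ be arbitrary and let $\lambda\ge4R$. Let $f$ be a sphere-valued encoder, let $Z$ be generated from $f$, and put*
$$\Delta=\Delta(f)+4R\,\mathbb E|f-\mathbb E(f\mid Z)|.$$

*(a) For the hypercube reference,*
$$
\mathrm{Def}(Z)\le2\inf_{Z'}\Big\{\mathrm{Def}(Z')+\sqrt{\frac{2I(X;Z')}{m}}\Big\}+\frac{\sqrt{2m\Delta}}R .
$$

*(b) For every diffuse reference on the sphere,*
$$\mathrm{Def}(Z)\le4\kappa\,\Omega(|J|)+\sqrt{2\Delta}/s.$$

*(c) For the mixture (3) with $m\ge2$, any $K'\le m$ and $0<\epsilon\le1/2$, there is an absolute constant $C$ such that*
$$\mathrm{Def}(Z)\le C\big\{\sqrt{\Omega(m)/\epsilon}+\sqrt{m\Delta}/(\epsilon R)\big\}.$$

An injective encoder has zero deficiency for a trivial reason. The variable $Z$ excludes this explanation: it may be any rounded or noisy copy of $f$, so the information survives at a stated resolution.

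Taking $Z=f$ and $Z'=V$ in (a), every minimiser for the hypercube reference satisfies

$$
\mathrm{Err}^\star(f)-\mathrm{Err}^\star(V)\le2\Lambda\sqrt{\frac{2I(X;V)}m}
\qquad\text{for all target tasks.} \tag{5}
$$

The oracle form remains useful when $I(X;V)$ is large or infinite, provided that some representation with little information has small deficiency.

Three observations give the theorem. For $\lambda\ge4R$, the Mallows penalty is exact, so we can pass to a matched encoder generated from $Z$. If $Z$ misses a task, we can build a fair sign that is independent of $Z$ but correlated with that task. Writing this sign into a coordinate preserves the reference law, so it cannot appreciably improve the alignment. Finally, an entropy inequality shows that the average coordinate is weakly aligned.

**Remark 1 (Local optimality and restricted classes).** Only changes of a single coordinate are used. For a class $\mathcal H$ of functions of $V$ bounded by one, put $\mathrm{Def}_{\mathcal H}(Z)=\sup_{h\in\mathcal H}\|S\{h-\mathbb E(h\mid Z)\}\|$. Suppose a deterministic $f$ is matched to the hypercube and the signs of its coordinates belong to $\mathcal H_1$. Suppose its loss cannot be lowered by more than $\Delta$ by replacing one sign with a random sign of mean $\{h-\mathbb E(h\mid f)\}/2$ given $V$, where $h\in\mathcal H_0$. Then (a) holds with $\mathrm{Def}_{\mathcal H_0}(f)$ on the left and $\mathrm{Def}_{\mathcal H_1}(Z')$ on the right.

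### 3.3 Minimax optimality and separation from other designs

**Theorem 2 (Minimax lower bound).** *For every $m\ge1$ and $I>0$, there is a law of $(X,V)$ with $I(X;V)\le I$ and the following property. For every representation $Z$ with at most $2^m$ values, some binary within-domain task satisfies*
$$\mathrm{Err}^\star(Z)-\mathrm{Err}^\star(V)\ge\tfrac1{10}\min\{1,\sqrt{I/m}\}.$$

For $\lambda>4R$, a minimiser for the hypercube reference is itself an $m$-bit code, by Lemma 1. Thus (5) is optimal up to an absolute constant, even among codes designed with full knowledge of the distribution.

**Theorem 3 (Two designs that fail).**

*(a) For every $m\ge1$ and $I>0$, there are a law with $I(X;V)\le I$ and a binary within-domain task with the following property. Every encoder in $\mathbb R^m$ that attains a finite minimum of an objective $\mathcal L_{\rm align}(f)+\Psi(\mathbb Ef,\operatorname{Cov}f)$, for any function $\Psi$, is independent of $Y$ and satisfies*
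$$\mathrm{Err}^\star(f)-\mathrm{Err}^\star(V)\ge\tfrac14\min\big\{1,\sqrt{I/\log(m+1)}\big\}.$$

*(b) Take (3) with $\epsilon=0$, equal weights and any $K'\ge2$, and let $\lambda>4R$. There are a law with $I(X;V)\le4$ and a binary within-domain task with $\mathrm{Err}^\star(V)=0$ such that (2) has minimisers, and every minimiser is independent of $Y$ and has $\mathrm{Err}^\star(f)=2/5$.*

Part (a) includes the population forms of whitening (Ermolov et al., 2021), VICReg (Bardes et al., 2022) and the spectral contrastive loss (HaoChen et al., 2021). To guarantee an accuracy loss of at most $\eta<1/4$, these methods need $m+1\ge\exp\{I/(16\eta^2)\}$. For DM, $m\ge8I/\eta^2$ suffices.

Part (b) shows that the spread $\epsilon$ in (3) cannot be dispensed with. Separated balanced components do not by themselves make classes identifiable.

**Remark 2 (Comparison with the spectral guarantee).** Let $\varsigma_k=\inf_\Pi\|S(\mathrm{Id}-\Pi)\|_{\rm op}$, over orthogonal projections of rank at most $k$ on functions of $V$. This is the worst-case error with which the best $k$ features linearly approximate $\mathbb E\{y(X)\mid V\}$ for $\|y\|\le1$. Theorem 1(b) also holds with $\Omega(|J|)$ replaced by $\varsigma_k+\sqrt{(k+1)/|J|}$. Hence the deficiency of DM is small whenever $k\ll|J|$ spectral features would suffice.

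### 3.4 Arbitrary matching weight

Exact matching to a rich reference leaves positive pairs weakly aligned. Smaller weights allow well-aligned encoders that match only approximately. To treat them, consider

$$
\mathcal L_2(f)=\mathcal L_{\rm align}(f)+\lambda\mathcal W_2^2(\mathbb P_f,\mathbb P_{\mathcal R})
$$

over all encoders, where $\mathcal W_2$ is the second-order Mallows distance. Let $\Delta_2(f)$ be the excess loss.

Form the Markov chain $W_0=V,\ W_1=X,\ W_2,\dots$, which alternately draws an observation given a view and a view given an observation. Let $N$ be independent, with $\mathbb P(N=n)=(1-q)q^{n-1}$ for $n\ge1$ and $q=2/(\lambda+2)$. Define $\mathrm{Def}_\lambda$ and $\Omega_\lambda$ by replacing $X$ with $X_\lambda=(N,W_N)$.

**Theorem 4.** *For every diffuse reference, every $\lambda>0$ and every encoder $f$, with $\Delta=(1+2/\lambda)\Delta_2(f)$,*
$$\mathrm{Def}_\lambda(f)\le4\kappa\,\Omega_\lambda(|J|)+\sqrt{2\Delta}/s.$$
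*Moreover, for every within-domain task and every $n\ge1$,*
$$
\mathrm{Err}^\star(f)\le\Big(1+\frac4\lambda\Big)\mathrm{Err}^\star(V)+3\kappa\sqrt{\frac{I(W_0;W_n)+1}{|J|}}+\kappa\sqrt{2(n-1)\lambda}+\frac{\sqrt{2\Delta}}s .
$$

The weight thus selects a time scale. Only the information that survives $n\ll1/\lambda$ steps has to fit into the representation. If the chain mixes within $K$ classes in that time, this information is at most about $\log K$. Rounded encoders are covered through their excess loss.

### 3.5 Non-asymptotic sample complexity

**Theorem 5 (End-to-end risk bound).** *Take a diffuse reference on the sphere and $\lambda\ge4R$. Suppose $\widehat{\mathcal F}$ contains an $r$-net of size $N_r$ in the uniform norm. Put*
$$
\Delta_{n_S}=\inf_{f\in\widehat{\mathcal F}}\Delta(f)+11\lambda r+5\lambda R\sqrt{(M+\log N_r)/n_S}.
$$
*For every target task, the error of $\widehat G$ on a view of a new target observation satisfies*
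$$
\mathbb E\,\mathrm{Err}(\widehat G)\le\mathrm{Err}^\star(V)+\Lambda\Big\{4\kappa\,\Omega(|J|)+\frac{\sqrt{2\Delta_{n_S}}}s\Big\}+\sqrt{\frac M{n_T}} .
$$

If $V$ has no atoms and $I(X;V)<\infty$, Lemma 4 shows that the first term of $\Delta_{n_S}$ vanishes along any increasing sieve that is $L^1$-dense in the deterministic encoders.

The number of cells is exponential in $m$, but the number of labels need not be. For a finite-valued $Z$, let $\phi_1,\dots,\phi_k$ be leading orthonormal eigenfunctions of its two-view operator, which is the conditional expectation between the codes of two views. They depend only on the joint law of two unlabelled codes.

**Proposition 3 (A label-free head).** *For a within-domain task with $Y\in\{\pm1\}$, put $\hat\beta=n_T^{-1}\sum_iY_i\phi(Z_i)$. The rule $\operatorname{sign}\langle\hat\beta,\phi(Z)\rangle$ has expected error at most*
$$\mathrm{Err}^\star(V)+\mathrm{Def}(Z)+\varsigma_k+\sqrt{k/n_T}.$$

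Up to its deficiency, the code therefore supports the few-shot guarantee of $k$ spectral features of the full view, even when $k\gg m$.

## 4 DISCUSSION

Prescribing the representation law has a provable advantage over prescribing its covariance. It prevents the encoder from spending many coordinates on the same information, and this can reduce the required dimension exponentially. The properties of the reference that deliver the guarantee are symmetry and incompressibility. They call for no knowledge of the target classes.

The results have limits. The benchmark is the Bayes rule on a view, so information destroyed by augmentation is not recovered. If views of different observations never overlap, no short representation is universal and the unrestricted bound is uninformative. Inductive bias is then essential (Saunshi et al., 2022), and Remark 1 is the relevant form. Our theorems therefore do not contain those of Jiao et al. (2025), which use Lipschitz encoders and affine probes.

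Some non-linearity in the probe is unavoidable. Fitting all binary labellings of $e^I$ invariant clusters by affine rules requires dimension at least $e^I-1$ (Dubois et al., 2022).

We do not analyse gradient-based training, and we do not know whether Theorem 1(c) is sharp when $K'=m$.

## Appendix A Population guarantee

For a representation $Z$ and $y=y(X)$, write $e_y=\mathbb E(y\mid V)-\mathbb E(y\mid Z)$. Since $\mathbb E(y\mid V,Z)=\mathbb E(y\mid V)$, we have $\mathbb E(e_y\mid Z)=0$ and $\|e_y\|\le\|y\|$. If $(h,Z)$ is generated from $V$ and $h$ is square integrable, then

$$
\mathbb E\big[y\{h-\mathbb E(h\mid Z)\}\mid Z\big]=\mathbb E(he_y\mid Z). \tag{6}
$$

Indeed, both sides equal $\mathbb E\{h\,\mathbb E(y\mid V)\mid Z\}-\mathbb E(h\mid Z)\mathbb E(y\mid Z)$.

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Sign symmetry is immediate in each case. Condition (b) is standard for the hypercube and the Gaussian. For the hypercube, the left side of (c) is zero.

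Write $u=\gamma/|\gamma|$ with $\gamma$ standard Gaussian. Since $u$ and $|\gamma|$ are independent and $\mathbb E|\gamma|^{2k}\ge m^k$, comparison of even moments gives

$$
\mathbb E\exp\langle\theta,u\rangle=\mathbb E\cosh\langle\theta,u\rangle\le\exp\{|\theta|^2/(2m)\}. \tag{7}
$$

Chebyshev's inequality gives $\mathbb P(|\gamma_J|_1<|J|/2)\le4.1/|J|$ and $\mathbb P(|\gamma|^2>4m)\le2/(9m)$. Hence

$$
\mathbb P\big\{|u_J|_1<|J|/(4\sqrt m)\big\}\le5/|J|. \tag{8}
$$

As $(1-a)_+\le\mathbf 1\{a<1\}$ for $a\ge0$, these bounds settle the Gaussian and the sphere.

For the mixture, $\mathcal R_J=\epsilon Ru_J/|c_{\mathcal C}+\epsilon u|$, and the denominator lies in $[1/2,3/2]$. So (8) gives (c). By symmetry,
$$\mathbb E\exp\langle\theta,\mathcal R_J\rangle=\mathbb E\cosh\langle\theta,\mathcal R_J\rangle\le\mathbb E\cosh(2\epsilon R\langle\theta,u_J\rangle),$$
and (7) gives (b). ∎

*Proof of Proposition 2.* Let $h_k(V)$ indicate that the target Bayes rule based on $V$ predicts $k$, and let $p_k(X)=\mathbb P_T(Y=k\mid X)$. Consider the randomised rule that predicts $k$ with probability $\mathbb E(h_k\mid Z)$, computed under the source law. Its target error exceeds $\mathrm{Err}^\star(V)$ by

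$$
\sum_k\mathbb E\big[wp_k\{h_k-\mathbb E(h_k\mid Z)\}\big].
$$

Let $\zeta_k$ be independent fair signs, and put $y_\zeta=w\sum_k\zeta_kp_k$ and $h_\zeta=\sum_k\zeta_kh_k$. The displayed sum is the average over $\zeta$ of $\mathbb E[y_\zeta\{h_\zeta-\mathbb E(h_\zeta\mid Z)\}]$. Since $\|y_\zeta\|\le\Lambda$ and $|h_\zeta|=1$, identity (6) bounds each of these by $\Lambda\,\mathrm{Def}(Z)$. ∎

### A.2 Three lemmas

Call a matched encoder $g$ *$\Delta$-optimal* if its alignment loss is within $\Delta$ of the infimum over matched encoders. By (1), this means

$$
\|Sg'\|^2\le\|Sg\|^2+\Delta/2\qquad\text{for every matched }g'. \tag{9}
$$

**Lemma 1 (Exact penalty).** *In the setting of Theorem 1, a $\Delta$-optimal matched encoder can be generated from $Z$. If $\lambda>4R$, every minimiser of (2) is matched.*

*Proof.* For random vectors $a,b$ of length at most $R$,

$$
\|Sa\|^2-\|Sb\|^2=\mathbb E\langle S(a-b),S(a+b)\rangle\le2R\,\mathbb E|a-b|. \tag{10}
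$$

Generate $\tilde f$ from $Z$ using the conditional law of $f$ given $Z$. Then $\mathbb P_{\tilde f}=\mathbb P_f$ and $S\tilde f=S\,\mathbb E(f\mid Z)$. By (1) and (10), $\mathcal L(\tilde f)\le\inf\mathcal L+\Delta$.

Now generate a matched $g$ from $\tilde f$ using an optimal coupling. Again by (10),

$$
\mathcal L_{\rm align}(g)\le\mathcal L(\tilde f)-(\lambda-4R)\mathcal W(\mathbb P_f,\mathbb P_{\mathcal R}).
$$

Since $\mathcal L=\mathcal L_{\rm align}$ on matched encoders, $g$ is $\Delta$-optimal. Taking $Z=f$ proves the second claim. ∎

**Lemma 2 (Exchange of one coordinate).** *Suppose the reference satisfies Definition 1(a), and let $g$ be a $\Delta$-optimal matched encoder generated from $Z$. With $a=|g_J|_1/(s|J|)$,*
$$
\mathrm{Def}(Z)\le\frac2s\Big(\frac{\|Sg_J\|^2}{|J|}+\frac\Delta2\Big)^{1/2}+\|(1-a)_+\|.
$$

*Proof.* Fix $y$ with $\|y\|\le1$. Put $h=\operatorname{sign}(e_y)$ and $v(Z)=\mathbb E(|e_y|\mid Z)$, so that $\|v\|\le1$. Using fresh randomness, generate from $(V,Z)$ a sign $\xi\in\{\pm1\}$ with

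$$
\mathbb E(\xi\mid V,Z)=\tfrac12\{h-\mathbb E(h\mid Z)\}.
$$

Then $\mathbb E(\xi\mid Z)=0$, and (6) gives $\mathbb E(y\xi\mid Z)=v/2$. Given $Z$, the encoder $g$ is independent of $(X,V,\xi)$. Consequently $\xi$ is a fair sign independent of $(Z,g)$, and

$$
\|S(|g_j|\xi)\|\ge\mathbb E(y|g_j|\xi)=\tfrac12\mathbb E(|g_j|v). \tag{11}
$$

For $j\in J$, replace $g_j$ by $|g_j|\xi$ and keep the other coordinates. The result is matched, by sign symmetry. So (9) gives
$$\|S(|g_j|\xi)\|^2\le\|Sg_j\|^2+\Delta/2.$$
Combine this with (11), average over $j\in J$, and use concavity of the square root:

$$
\frac s2\,\mathbb E(av)\le\Big(\frac{\|Sg_J\|^2}{|J|}+\frac\Delta2\Big)^{1/2}.
$$

Finally, $\mathbb E|e_y|=\mathbb Ev\le\mathbb E(av)+\|(1-a)_+\|$ by Cauchy–Schwarz. Take the supremum over $y$. ∎

**Lemma 3 (Information bound).** *Let $h\in\mathbb R^n$ be generated from $V$, with $\mathbb E\exp\langle\theta,h\rangle\le\exp(\sigma^2|\theta|^2/2)$ for all $\theta$. For every representation $Z'$,*
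$$
\frac{\|Sh\|}{\sqrt n}\le\sigma\sqrt{\frac{2I(X;Z')}n}+2\sigma\psi\{\mathrm{Def}(Z')\}.
$$
*If $|h_j|\le\sigma$ for all $j$, the last term can be replaced by $\sigma\,\mathrm{Def}(Z')$.*

*Proof.* Generate $h$ and $Z'$ independently given $V$. Put $\bar h=\mathbb E(h\mid Z')$ and $D=\mathrm{Def}(Z')$. By Jensen's inequality, $\bar h$ satisfies the same exponential bound as $h$. The Donsker–Varadhan inequality gives, for almost every $x$ and all $\theta$,

$$
\langle\theta,S\bar h(x)\rangle\le\mathrm{KL}(\mathbb P_{Z'\mid X=x}\,\|\,\mathbb P_{Z'})+\sigma^2|\theta|^2/2.
$$

Choose $\theta=S\bar h(x)/\sigma^2$ and integrate to obtain $\|S\bar h\|^2\le2\sigma^2I(X;Z')$.

For the remainder, let $e_y'$ be the residual associated with $Z'$. By (6),
$$\|S(h_j-\bar h_j)\|=\sup_{\|y\|\le1}\mathbb E(h_je_y').$$
If $|h_j|\le\sigma$, this is at most $\sigma D$. In general it is at most $\tau D+\|(|h_j|-\tau)_+\|$ for every $\tau\ge0$. The sub-Gaussian tail bound gives

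$$
\mathbb E(|h_j|-\tau)_+^2\le\int_0^\infty4t\,e^{-(\tau+t)^2/(2\sigma^2)}\,dt\le4\sigma^2e^{-\tau^2/(2\sigma^2)}.
$$

Take $\tau=2\sigma\sqrt{\log(1/D)}$, or let $\tau\to\infty$ if $D=0$. Then $\|S(h_j-\bar h_j)\|\le2\sigma\psi(D)$ for each $j$. The triangle inequality completes the proof. ∎

### A.3 Proof of Theorem 1

Take $g$ from Lemma 1.

*Part (a).* For the hypercube, $a=1$ and $|g_j|=s=R/\sqrt m$. Combine Lemma 2 with the bounded case of Lemma 3, with $\sigma=s$.

*Part (b).* Apply Lemma 3 to $g_J$ with $\sigma=\kappa s$. With $B=I(X;Z')$, Lemma 2 and Definition 1(c) give

$$
\mathrm{Def}(Z)\le4\kappa\psi\{\mathrm{Def}(Z')\}+\kappa\,\frac{2\sqrt{2B}+1}{\sqrt{|J|}}+\frac{\sqrt{2\Delta}}s.
$$

Use $2\sqrt{2B}+1\le3\sqrt{B+1}$ and take the infimum over $Z'$.

*Part (c).* Generate the component index $\mathcal C$ from $g$ using its conditional law under (3). Write $g=g^0+g^1$, where $g^0$ keeps only the coordinate of the centre $c_{\mathcal C}$. Given $\mathcal C$, the law of $g$ is symmetric in each of the other $m-1$ coordinates.

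The argument of Proposition 1, applied conditionally on $\mathcal C$, shows that $g^1$ satisfies the hypothesis of Lemma 3 with $\sigma=2\epsilon R/\sqrt m$. Hence
$$\|Sg^1\|\le4\epsilon R\,\Omega(m).$$
Put $s=\epsilon R/(12\sqrt m)$ and $a=|g^1|_1/(sm)$. By (8) and $m-1\ge m/2$, we have $\mathbb P(a<1)\le10/m$.

Construct $\xi$ and $v$ as in Lemma 2. Replacing $g_j$ by $g_j^0\pm|g_j^1|\xi$ gives a matched encoder for either sign. Averaging (9) over the two signs yields

$$
\|S(|g_j^1|\xi)\|^2\le\|Sg_j^1\|^2+2\,\mathbb E(Sg_j^0\,Sg_j^1)+\Delta/2.
$$

Since $|g^0|,|g^1|\le R$, the average of the right side over $j$ is at most $3R\|Sg^1\|/m+\Delta/2$. Inequality (11) holds for $g_j^1$, so the last steps of Lemma 2 give

$$
\mathrm{Def}(Z)\le\frac2s\Big\{\frac{12\epsilon R^2\Omega(m)}m+\frac\Delta2\Big\}^{1/2}+\sqrt{\frac{10}m}.
$$

As $\Omega(m)\ge m^{-1/2}$, this proves (c). ∎

*Verification of Remark 1.* With $s=R/\sqrt m$, the hypothesis says that
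$$\tfrac14s^2\|S\{h-\mathbb E(h\mid f)\}\|^2\le\|Sf_j\|^2+\Delta/2$$
for all $j$ and all $h\in\mathcal H_0$. Average over $j$ and bound $\|Sf\|$ as in Lemma 3. Each remainder term there is at most $s\,\mathrm{Def}_{\mathcal H_1}(Z')$ by definition.

*Verification of Remark 2.* By Definition 1(b), $h=\mathbb E(g_J\mid V)$ satisfies $\mathbb E(hh^\top)\preceq\kappa^2s^2\,\mathrm{Id}$. Thus $|\mathbb E(\phi h)|\le\kappa s$ whenever $\|\phi\|=1$. Summing over an orthonormal basis of the range of $\Pi$ gives $\|\Pi h\|^2\le k\kappa^2s^2$. Therefore $\|Sg_J\|=\|Sh\|\le\kappa s(\sqrt k+\varsigma_k\sqrt{|J|})$, and Lemma 2 applies.

## Appendix B Proofs of Theorems 2 and 3

A *$\rho$-correlated copy* of a fair sign is obtained by reversing it independently with probability $(1-\rho)/2$. The mutual information between the two is at most their $\chi^2$-information, which is $\rho^2$.

### B.1 Proof of Theorem 2

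Let $n=6m$ and $\rho^2=\min(1,I/n)$. Let $X$ be uniform on $\{\pm1\}^n$, and let $V$ consist of independent $\rho$-correlated copies of its coordinates. Then $I(X;V)\le I$.

The $V_j$ are independent, so $\sum_jI(V_j;Z)\le I(V;Z)\le m\log2$. For some $j$, Pinsker's inequality therefore gives

$$
\|\mathbb E(V_j\mid Z)\|^2\le2I(V_j;Z)\le(\log2)/3<1/4.
$$

Take $Y=X_j$. Then $\mathrm{Err}^\star(V)=(1-\rho)/2$. Since $\mathbb E(Y\mid Z)=\rho\,\mathbb E(V_j\mid Z)$, we have $\mathrm{Err}^\star(Z)\ge1/2-\rho/4$. The difference is at least $\rho/4$, and $4\sqrt6<10$. ∎

### B.2 Proof of Theorem 3(a)

Here and in Appendix C, attach an independent uniform seed to each view, so that randomised encoders are functions of the view. Let $T=S^*S$. Then $0\preceq T\preceq\mathrm{Id}$ and $\mathcal L_{\rm align}(f)=2\langle f,(\mathrm{Id}-T)f\rangle$.

Put $t=\min[1,I/\{2\log(m+1)\}]$ and $\rho^2=t/2$. Let $X=(Y,U)$, where $Y$ is a fair sign and $U$ is independent and uniform on $m+1$ points. Let $V=(\tilde Y,\tilde U)$. Here $\tilde Y$ is a $\rho$-correlated copy of $Y$ and, independently, $\tilde U$ equals $U$ with probability $t$ and is erased otherwise. Then

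$$
I(X;V)\le t/2+t\log(m+1)\le I.
$$

The operator $T$ is a tensor product. On functions of $\tilde Y$ its eigenvalues are $1$ and $t/2$. On functions of $\tilde U$ it fixes the constants, has eigenvalue $t$ on the $m$-dimensional space $E$ of centred functions that vanish at the erasure, and is zero on the orthogonal complement of both. It annihilates centred functions of the seed. On centred functions of the view, its largest eigenvalue is therefore $t$, with eigenspace $E$.

An encoder with mean $\mu$ and covariance $\Sigma$ thus satisfies $\mathcal L_{\rm align}(f)\ge2(1-t)\operatorname{tr}\Sigma$. Equality holds exactly when all coordinates of $f-\mu$ lie in $E$. It is attained by $\mu+\Sigma^{1/2}\phi$, where $\phi$ is an orthonormal basis of $E$, and this encoder has the same value of $\Psi$.

Every minimiser is hence a function of $\tilde U$, and is independent of $Y$. Its excess error is $\rho/2=\sqrt{t/8}$, which gives the stated bound. ∎

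### B.3 Proof of Theorem 3(b)

Let $X=(Y,U)$, where $Y\in\{1,2\}$ has probabilities $p_1=3/5$ and $p_2=2/5$, and $U$ is independent and uniform on $K'$ points. Put $t=\min(1,16/K')$. Let $V=(Y,\tilde U)$, where $\tilde U$ equals $U$ with probability $\sqrt t$ and is redrawn uniformly otherwise. By convexity of mutual information in the channel,

$$
I(X;V)\le\log2+\sqrt t\log K'\le\log2+8/e<4.
$$

By Lemma 1 it suffices to consider matched encoders. Let $b_{yuj}$ be the probability that the view $(y,u)$ is assigned to component $j$, and put $a_{yj}=\sum_ub_{yuj}$. Matching means $3a_{1j}+2a_{2j}=5$ for every $j$. The loss is $2R^2(1-P)$, where

$$
P=\sum_{y,j}p_y\Big\{\frac t{K'}\sum_ub_{yuj}^2+\frac{1-t}{K'^2}a_{yj}^2\Big\}
$$

is the probability that two views receive the same component.

Write $x_j=a_{1j}-1\in[-1,2/3]$. Then $\sum_yp_ya_{yj}^2=1+3x_j^2/2$. Let $d(\cdot)$ denote distance to the integers. Since $b(1-b)\ge d(b)/2$ on $[0,1]$ and $d$ is subadditive,
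$$\sum_ub_{yuj}^2\le a_{yj}-d(a_{yj})/2.$$

We claim that $3d(a_{1j})+2d(a_{2j})\ge x_j^2$. Let $n_1,n_2\ge0$ be integers nearest to $a_{1j},a_{2j}$. If $n_1=n_2=1$, the left side is at least $3|x_j|$. Otherwise $3n_1+2n_2\ne5$, and the left side is at least $|3n_1+2n_2-5|\ge1$. This proves the claim, and it follows that

$$
P\le t+\frac{1-t}{K'}-\frac1{K'}\Big\{\frac t{10}-\frac{3(1-t)}{2K'}\Big\}\sum_jx_j^2.
$$

The term in braces is positive. Assigning $(y,u)$ to component $u$ attains $t+(1-t)/K'$. Hence minimisers exist, and each has $x_j=0$ for all $j$. Its component is then uniform given either value of $Y$, so its Bayes error is $2/5$. ∎

## Appendix C Proof of Theorem 4

Put $S_\lambda g=\mathbb E(g\mid X_\lambda)$. Conditioning successively along the chain applies $S$ and $S^*$ in turn, so $\|\mathbb E(g\mid W_n)\|^2=\langle g,T^ng\rangle$. Therefore

$$
\|S_\lambda g\|^2=\sum_{n\ge1}(1-q)q^{n-1}\langle g,T^ng\rangle.
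$$

For a fixed matched $g$, minimising a quadratic in $f$ and expanding the inverse as a geometric series gives

$$
\begin{aligned}
\min_f\big\{\mathcal L_{\rm align}(f)+\lambda\|f-g\|^2\big\}
&=\lambda\|g\|^2-\lambda^2\big\langle g,\{(\lambda+2)\mathrm{Id}-2T\}^{-1}g\big\rangle\\
&=\frac{\lambda}{\lambda+2}\big(2\|g\|^2-2\|S_\lambda g\|^2\big).
\end{aligned} \tag{12}
$$

For every matched $g$, the quantity (12) is at least $\inf\mathcal L_2$. If $g$ is generated from the given $f$ by an optimal $\mathcal W_2$ coupling, it is at most $\mathcal L_2(f)$. This $g$ therefore satisfies (9) with $S_\lambda$ in place of $S$ and with $\Delta=(1+2/\lambda)\Delta_2(f)$.

Lemmas 2 and 3 hold for any joint law of the observation and the view, and do not use the sphere. Applied to $(X_\lambda,V)$ as in Theorem 1(b), they give the first claim.

For the second claim, note that $\langle g_J,T^kg_J\rangle$ is non-increasing in $k$ and at most $\kappa^2s^2|J|$. At $k=n$ it is at most $2\kappa^2s^2I(W_0;W_n)$, by Lemma 3 applied to $(W_n,V)$ with $Z'=V$. Also $\mathbb P(N<n)\le(n-1)\lambda/2$. Lemma 2 now gives

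$$
\mathrm{Def}_\lambda(f)\le3\kappa\sqrt{\{I(W_0;W_n)+1\}/|J|}+\kappa\sqrt{2(n-1)\lambda}+\sqrt{2\Delta}/s.
$$

Put $\alpha=\mathrm{Err}^\star(V)$ and attach a label to each state of the chain. For even $k$, let $Y_k$ be the Bayes prediction from the view $W_k$. For odd $k$, draw $Y_k$ from the law of $Y$ given $X=W_k$, with $Y_1=Y$. Consecutive labels differ with probability $\alpha$. Hence

$$
\mathbb P(Y_0\ne Y_N)\le\alpha\,\mathbb EN,\qquad\mathbb P(Y\ne Y_N)\le\alpha(\mathbb EN-1).
$$

The label $Y_N$ is generated from $X_\lambda$. By Proposition 2, some rule based on $f$ predicts it with error at most $\alpha\,\mathbb EN+\mathrm{Def}_\lambda(f)$. The same rule predicts $Y$ with error at most $\alpha(2\mathbb EN-1)+\mathrm{Def}_\lambda(f)$. Finally, $\mathbb EN=1+2/\lambda$. ∎

## Appendix D Sample guarantees

*Proof of Theorem 5.* Replacing $f$ by its nearest net point changes each of $\mathcal L$ and $\widehat{\mathcal L}$ by at most $(4R+\lambda)r\le2\lambda r$.

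The alignment summands lie in $[0,4R^2]$. By Hoeffding's maximal inequality, their expected maximal deviation over the net is at most $4R^2\sqrt{\log(2N_r)/(2n_S)}$. For the matching term, a maximal coupling of the cell indices gives

$$
\mathcal W(\widehat{\mathbb P}_f,\mathbb P_f)\le r+2R\max_B(\widehat{\mathbb P}_f-\mathbb P_f)(B),
$$

where $B$ ranges over the $2^M$ unions of cells. The expected maximum of $(\widehat{\mathbb P}_f-\mathbb P_f)(B)$ over $B$ and the net is at most $\sqrt{(M\log2+\log N_r)/(2n_S)}$. Together these give

$$
\mathbb E\sup_{\widehat{\mathcal F}}|\widehat{\mathcal L}-\mathcal L|\le5\lambda r+3\lambda R\sqrt{(M+\log N_r)/(2n_S)}.
$$

Since $\Delta(\hat f)\le\inf_{\widehat{\mathcal F}}\Delta+2\sup_{\widehat{\mathcal F}}|\widehat{\mathcal L}-\mathcal L|$, we obtain $\mathbb E\Delta(\hat f)+4Rr\le\Delta_{n_S}$.

Condition on the source sample, and let $Z$ be the cell of $\hat f(V)$. Then $|\hat f-\mathbb E(\hat f\mid Z)|\le r$. Theorem 1(b), Proposition 2 and Jensen's inequality bound $\mathbb E\,\mathrm{Err}^\star(Z)$ by the first two terms of the theorem.

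Let $p_{ck}$ be the target probability of cell $c$ and label $k$, and let $\hat p_{ck}$ be its empirical frequency. Let $k^\star$ and $\hat k$ maximise these within the cell. Then

$$
p_{ck^\star}-p_{c\hat k}\le(p_{ck^\star}-\hat p_{ck^\star})+\max_k(\hat p_{ck}-p_{ck}).
$$

The first term has mean zero. The second has mean at most $(\sum_kp_{ck}/n_T)^{1/2}$. Summing over cells and applying Cauchy–Schwarz gives $\sqrt{M/n_T}$. ∎

**Lemma 4 (Deterministic encoders).** *Let $\lambda\ge4R$. If $V$ has no atoms and $I(X;V)<\infty$, then $\inf\mathcal L$ is approached by deterministic encoders with finitely many values in the support of $\mathbb P_{\mathcal R}$.*

*Proof.* By the isomorphism theorem for non-atomic probability spaces, we may take $V$ uniform on $[0,1]$. By Lemma 1, it suffices to approximate a matched encoder $g(v,u)$, where $u$ is a uniform seed. By (10), $\mathcal L$ is continuous in $L^1$. We may therefore replace $g$ by a function that is constant on the rectangles of a finite grid, with values in the support of $\mathbb P_{\mathcal R}$.

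Put $g_k(v)=g(v,kv\bmod1)$. Fejér's lemma on rapidly oscillating periodic functions, applied on each interval of the grid, gives

$$
\int\varphi(v)F\{g_k(v)\}\,dv\longrightarrow\iint\varphi(v)F\{g(v,u)\}\,du\,dv
$$

for every integrable $\varphi$ and bounded $F$. Taking $\varphi=1$ shows that $\mathbb P_{g_k}\to\mathbb P_g$. Since $I(X;V)<\infty$, the view has a conditional density given $X=x$ for almost every $x$. Taking $\varphi$ to be this density shows that $Sg_k\to Sg$ almost surely. Bounded convergence gives $\mathcal L(g_k)\to\mathcal L(g)$. ∎

*Proof of Proposition 3.* The operator $S_Z\phi=\mathbb E\{\phi(Z)\mid X\}$ is $S$ composed with the contraction $\phi\mapsto\mathbb E\{\phi(Z)\mid V\}$. Its $(k+1)$th singular value is therefore at most $\varsigma_k$.

Put $y=\mathbb E(Y\mid X)$, so that $\|y\|\le1$ and $\mathbb E(Y\mid Z)=S_Z^*y$. The $\phi_i$ are leading eigenfunctions of $S_Z^*S_Z$. With $\beta=\mathbb E\{Y\phi(Z)\}$, it follows that $\|\mathbb E(Y\mid Z)-\langle\beta,\phi\rangle\|\le\varsigma_k$. Orthonormality also gives $\mathbb E|\hat\beta-\beta|^2\le k/n_T$.

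The error of the sign rule exceeds $\mathrm{Err}^\star(V)$ by at most $\mathbb E|\mathbb E(Y\mid V)-\langle\hat\beta,\phi(Z)\rangle|$. The triangle inequality and (4) complete the proof. ∎
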